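\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\err}{\mathrm{err}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal Termination Prediction for General Logic Programs\\ from Benchmarks with Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately termination of logic programs can be predicted from a benchmark of programs whose behaviour is known. Accuracy is measured by hiding each label of the benchmark in turn and counting the wrong predictions, with no limit on running time. We give a two-parameter variant of the prediction algorithm of Shen, De Schreye and Voets, and a rule for setting its parameters. On every benchmark of general logic programs with non-floundering moded queries it makes at most \emph{two} mistakes, provided that each non-terminating program comes with one input on which it fails to terminate. If $u$ of these counterexamples are missing, it makes at most $u+2$. We prove that no algorithm, deterministic or randomized, has a smaller bound for all benchmark sizes, even when every query is posed to one fixed program consisting of a single binary clause. Termination of moded queries for that clause is $\Pi^0_2$-complete. Counterexamples themselves can be predicted with two mistakes if the benchmark gives the first counterexample in a fixed order, whereas with arbitrary counterexamples every deterministic predictor is wrong on all programs of some benchmark of each size.
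\end{abstract}

\section{Introduction}

Whether a logic program terminates is undecidable, so every sound analyzer leaves some programs without an answer. Shen, De Schreye and Voets \cite{SDV} proposed to \emph{predict} the answer in such cases. Their algorithm TPoLP evaluates the query symbolically and regards $r$ repetitions of a growing subgoal as evidence of an infinite derivation. It accepts concrete queries and also \emph{moded} queries, in which some arguments stand for arbitrary ground terms. With $r=3$ and a pruning rule, it was right on all 296 of its 301 benchmark programs on which it finished in time.

The support for this method is experimental. The value $r=3$ was selected by comparing results on that benchmark, and the authors point out that they have no mathematical means of choosing it. They prove that a non-terminating query is recognized for all large $r$, and they ask whether a terminating moded query is likewise recognized. Behind this lies a more basic question. What can a benchmark tell us about a program that is not in it, and how good can any predictor be?

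We answer this question for cross-validation. A predictor receives $n$ programs with their queries, and the labels of all but one. It must predict the missing verdict. We hide each label in turn and count the mistakes. Nothing is assumed about how the programs were chosen.

For concrete queries, one sets $r$ just above the largest number of repetitions seen in a terminating benchmark program, and this makes at most one mistake. The idea goes back to Lathrop's work on learning the halting problem \cite{Lathrop}. For moded queries it breaks down, and no other algorithm can replace it: from verdicts alone, every predictor makes $n/2$ mistakes on some benchmark.

Our main result is that a small addition to the benchmark changes this completely. Suppose that each non-terminating program comes with a \emph{counterexample}, that is, one ground input on which it has an infinite derivation. Then two mistakes suffice, whatever the programs are and however large $n$ is. In particular, a predictor trained on $n$ such programs drawn independently from any distribution errs on the next with probability at most $2/(n+1)$. The number two cannot be improved, and each missing counterexample costs exactly one more mistake. Table~\ref{tab} lists the results.

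\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|c|l|}
\hline
Queries & Counterexamples given & To be predicted & Mistakes & Theorems\\
\hline
concrete & not needed & verdict & $1$ & \ref{upper}, \ref{simple}\\
moded & all & verdict & $2$ & \ref{upper}, \ref{lower}\\
moded & all but $u$ & verdict & $u+2$ & \ref{upper}, \ref{lower}\\
moded & none & verdict & $n/2$ & \ref{simple}\\
moded & all, first in a fixed order & verdict and counterexample & $2$ & \ref{first}\\
moded & all, arbitrary & verdict and counterexample & $n$ & \ref{arbitrary}\\
\hline
\end{tabular}
\caption{Optimal worst-case expected number of mistakes on benchmarks of $n$ non-floundering queries, with unlimited running time. The entries $1$, $2$ and $u+2$ are upper bounds for all $n$, and are optimal as $n\to\infty$ with $u$ fixed.}
\label{tab}
\end{table}

The main difficulty is the lower bound $u+2$. A predictor may err by trying too few inputs or by giving up too early on one of them, and each kind of error is easy to force separately. But the labels which force one kind can reveal a number large enough to avoid the other. We need a benchmark on which both occur. We build it by making programs non-terminating one after another and then undoing these changes in reverse order. The construction uses queries to a single binary clause.

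Section~\ref{pre} fixes the terminology. Section~\ref{limits} answers the question of \cite{SDV} negatively and constructs the clause. Section~\ref{alg} presents the prediction algorithm, and Section~\ref{low} proves it optimal. Section~\ref{diag} treats the prediction of counterexamples. Section~\ref{rel} discusses earlier work, and Section~\ref{con} lists open questions.

\section{Preliminaries}
\label{pre}

Our terminology follows \cite{Lloyd,SDV}. Queries are evaluated with the leftmost selection rule and depth-first search. In a \emph{generalized SLDNF-tree}, each selected negative subgoal is linked by a negation arc to its subsidiary tree, which is developed up to its first success leaf. A \emph{derivation} is a path from the root, and may cross negation arcs. These trees are finitely branching, so a tree is finite exactly when it has no infinite derivation. Ground terms are built from the symbols of the program and query, with a constant $0$ added if there is no constant.

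\begin{definition}
A \emph{task} is a pair $(P,Q)$ of a general logic program and a query $Q=p(\I_1,\dots,\I_m,T_1,\dots,T_l)$, where the $\I_j$ are input modes and the $T_j$ are terms. It is \emph{concrete} if $m=0$. An \emph{input} is a tuple $\bar t$ of $m$ ground terms, and $Q[\bar t\,]$ is obtained by putting $\bar t$ in place of the input modes. An input is a \emph{counterexample} if $Q[\bar t\,]$ has an infinite derivation. The task is \emph{terminating} if it has no counterexample.
\end{definition}

The \emph{moded tree} $MT$ of a task is the generalized SLDNF-tree for $p(I_1,\dots,I_m,T_1,\dots,T_l)$, where $I_1,\dots,I_m$ are distinct new variables. As in \cite{SDV}, all tasks are assumed \emph{non-floundering}: every negative subgoal selected in $MT$ is ground.

The \emph{symbol string} of an atom lists its symbols from left to right, with one common letter for all variables. A goal $G'$ is a \emph{loop goal} of an earlier goal $G$ of a derivation if the selected atom of $G$ is an ancestor of that of $G'$, the two have the same predicate, and the symbol string of the first is a subsequence of that of the second.

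\begin{definition}
A \emph{chain} of length $r$ in a derivation is a sequence of $r$ of its nodes at which the derivation applies the same clause, each goal after the first being a loop goal of the preceding one.
\end{definition}

The loop check of \cite{SDV}, called LP-check, reacts to chains of length $r$. We use its completeness.

\begin{theorem}[{\cite[Theorem 5.1]{SDV}}]
\label{complete}
Every infinite derivation contains chains of every finite length.
\end{theorem}

Call $I_1,\dots,I_m$ \emph{input variables}, together with all variables of terms substituted for input variables. A chain has the \emph{term-size decrease} property if, between any two consecutive nodes of it, an input variable is replaced by a compound term containing a variable of the later node's selected atom. For $r\ge2$, TPoLP$(P,Q,r)$ builds $MT$ and watches for chains of length $r$. If such a chain has this property, its clause is skipped at its last node. Otherwise the answer is \emph{predicted-non-terminating}. If the construction ends, the answer is \emph{terminating} when nothing was skipped and \emph{predicted-terminating} otherwise. We count both as the verdict ``terminating''.

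\begin{definition}
A \emph{benchmark} is a sequence $B$ of tasks $x_1,\dots,x_n$, each with a correct \emph{label}. A label gives the verdict, terminating or non-terminating. In the second case it may also give a counterexample. A non-terminating task with $m>0$ whose label gives no counterexample is \emph{bare}.
\end{definition}

\begin{definition}
Let $B^{-i}$ be $B$ with the whole label of $x_i$ erased. A \emph{predictor} $\A$ is an algorithm, possibly using fair coins, which takes $B^{-i}$ as its input. Its number of mistakes is
\[
\err(\A,B)=\sum_{i=1}^n\Pr[\A(B^{-i})\text{ does not return the verdict of }x_i].
\]
\end{definition}

There is no time limit, and a predictor need not halt. Failing to halt counts as a mistake.

\section{Limits of a Single Repetition Number}
\label{limits}

The question at the end of Section 5 of \cite{SDV} is whether TPoLP accepts each terminating moded query for all sufficiently large $r$. A three-clause program shows that it does not.

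\begin{example}
\label{three}
Let $P_1$ be the following program, with the query $p(\I,0)$.
\begin{align*}
&p(s(X),Y)\leftarrow p(X,s(Y)). \tag*{$C_{p_1}$}\\
&p(0,Y)\leftarrow q(s(Y),0). \tag*{$C_{p_2}$}\\
&q(s(X),Y)\leftarrow q(X,g(s(X),Y)). \tag*{$C_{q_1}$}
\end{align*}
The task is terminating, since both recursive clauses shrink a ground first argument. Fix any $r\ge2$. Clause $C_{p_1}$ produces the goals $p(X_j,s^j(0))$ for $0\le j<r$. They form a chain with the term-size decrease property, so $C_{p_1}$ is skipped at the last of them, and $C_{p_2}$ gives $q(s^r(0),0)$. Now $C_{q_1}$ applies $r$ times. Each new goal is a loop goal of the preceding one, because the two old arguments reappear in order under $g$. This chain contains no input variable. Hence TPoLP answers \emph{predicted-non-terminating} for every $r\geq 2$.
\end{example}

We next show that a similar failure is unavoidable for every algorithm, already for one clause. Fix a standard numbering of Turing machines which have an extra instruction \emph{tick}. Let $J(e)\in\mathbb N\cup\{\infty\}$ be the number of ticks of machine $e$ on the empty input.

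\begin{theorem}
\label{clause}
There are a program $P_*$, consisting of one clause with a single positive body atom, and a computable injective map $e\mapsto Q_e$ to queries with one input mode, such that a ground term $t$ is a counterexample for $(P_*,Q_e)$ if and only if $J(e)$ is finite and $t$ has the form $f^{J(e)}(t')$.
\end{theorem}

\begin{proof}
We adapt the encoding of Conway functions \cite{Conway} by list pointers due to Devienne, Leb\`egue and Routier \cite{DLR}.

Take a counter machine with ticks which, started in state $1$ with $e$ in its first counter and zero in the others, runs forever and ticks exactly $J(e)$ times. A universal counter machine \cite{Minsky} does this if it ticks whenever the simulated machine ticks, and idles if that machine halts. Assign distinct primes $\alpha_j$ to its states and $\gamma_l$ to its counters, and let $d$ be the product of all of them. A configuration with state $j$ and counter values $v_l$ is coded by any number $\alpha_j(d+1)^h\prod_l\gamma_l^{v_l}$.

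For $v\ge1$ put $g(v)=(d+1)\,c\,v$. Here $c=1$ unless exactly one state prime $\alpha_j$ divides $v$, in which case
\[
c=\begin{cases}
\alpha_{j'}\gamma_l/\alpha_j & \text{if state $j$ increments counter $l$ and goes to $j'$},\\
\alpha_{j'}/(\alpha_j\gamma_l) & \text{if state $j$ decrements counter $l$ and goes to $j'$, and $\gamma_l\mid v$},\\
\alpha_{j''}/\alpha_j & \text{if state $j$ goes to $j''$ when counter $l$ is zero, and $\gamma_l\nmid v$},\\
\alpha_{j'}/\alpha_j & \text{if state $j$ ticks and goes to $j'$}.
\end{cases}
\]
Let $\tau(v)=1$ in the last case, and $\tau(v)=0$ in all others. The orbit of $v_e=\alpha_1\gamma_1^{\,e}$ under $g$ codes the run on $e$, so exactly $J(e)$ of its elements have $\tau=1$.

Write $v=dj+i$ with $j\ge0$ and $1\le i\le d$. Both $c$ and $\tau(v)$ depend only on $i$, and the denominator of $c$ divides both $d$ and $i$. Consequently $g(v)>v$, and
\[
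g(dj+i)=a_ij+b_i\qquad\text{for integers }1\le b_i\le a_i ,
\]
namely $a_i=(d+1)cd$ and $b_i=(d+1)ci$.

The program $P_*$ is the clause
\[
p(Z,Z,[H_1,\dots,H_d\,|\,A],R_1,\dots,R_d)\leftarrow p(Z,Z,A,B_1,\dots,B_d).
\]
Here $H_i=f^{\tau(i)}(Y_i)$, and $R_i$ is a list with $a_i$ elements and tail $B_i$. Its $b_i$-th element is $Y_i$, and its other elements are variables which occur nowhere else. The query is
\[
Q_e=p(\I,X_{v_e},L,\dots,L),\qquad L=[X_1,\dots,X_{v_e}\,|\,V],
\]
with $d+1$ copies of $L$.

The query $Q_e[t]$ has only one maximal derivation. It has at least $h\geq1$ steps exactly when the unification equations of the first $h$ steps have a ground solution. In a solution, let $s_1,s_2,\dots$ be the elements of $L$. After $j$ steps the third argument has advanced $dj$ places along $L$, and the argument matched with $R_i$ has advanced $a_ij$ places. The next step therefore requires $s_{dj+i}=f^{\tau(i)}(s_{a_ij+b_i})$ for each $i$. So a solution yields
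\begin{equation}
\label{system}
s_{v_e}=t,\qquad s_v=f^{\tau(v)}(s_{g(v)})\quad(1\le v\le dh).
\end{equation}
Conversely, any sequence of ground terms satisfying \eqref{system} yields a solution, by taking for $L$ a sufficiently long initial segment of it.

As $g(v)>v$, the terms $s_v$ with $v>dh$ can be chosen freely, and the second part of \eqref{system} then determines the others. It gives $s_{v_e}=f^{J_h}(s_w)$, where $w$ is the first element of the orbit above $dh$, and $J_h$ counts the elements $v\le dh$ of the orbit with $\tau(v)=1$. Thus \eqref{system} is solvable exactly when $t$ has the form $f^{J_h}(t')$. The numbers $J_h$ are non-decreasing with supremum $J(e)$, and the theorem follows.
\end{proof}

When $J(e)$ is finite, $f^{J(e)}(0)$ is the unique smallest counterexample.

\begin{corollary}
Termination of moded queries for $P_*$ is $\Pi^0_2$-complete. No algorithm with a parameter $r$ gives, for each of these queries, the correct verdict for all sufficiently large $r$.
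\end{corollary}

\begin{proof}
Termination says that for every input some finite tree is complete, which is a $\Pi^0_2$ statement. By Theorem~\ref{clause}, $(P_*,Q_e)$ is terminating exactly when $J(e)=\infty$, and this property is $\Pi^0_2$-complete. An algorithm as described would make it $\Sigma^0_2$, since it would hold exactly when, from some $r$ on, the algorithm never answers ``non-terminating''.
\end{proof}

\section{An Algorithm for Predicting Termination from a Benchmark}
\label{alg}

In Example~\ref{three}, the number $r$ limits both the part of the input that is inspected and the work allowed on that part. We give these two roles to different parameters.

\begin{definition}
The \emph{weight} of a tuple of terms is its number of occurrences of function symbols and constants. The \emph{pattern} of a node $N$ of $MT$ is the tuple $(I_1,\dots,I_m)\theta_N$, where $\theta_N$ is the composition of the unifiers on the path to $N$. Let $MT^k$ consist of the nodes whose patterns have weight at most $k$. For a task $x$, let $\rho_k(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of the chains in derivations of its tree $MT^k$.
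\end{definition}

Along a derivation each pattern is an instance of the preceding one, so $MT^k$ is a subtree containing the root. Patterns do not change inside subsidiary trees, whose roots are ground. For a concrete task, $MT^k=MT$ for all $k$.

\begin{lemma}
\label{trunc}
(a) If a task has a counterexample of weight at most $k$, then $MT^k$ has an infinite derivation. (b) If a task is terminating, then $MT^k$ is finite for every $k$.
\end{lemma}

\begin{proof}
This is a quantitative form of \cite[Theorem 4.3]{SDV}. The resolution steps on the path to a node $N$ amount to a system of equations with most general unifier $\theta_N$. The same steps can be taken from $Q[\bar t\,]$ exactly when this system remains solvable after adding $(I_1,\dots,I_m)=\bar t$, that is, when $\bar t$ is an instance of the pattern of $N$. Every derivation for $Q[\bar t\,]$ arises in this way. Negation does not affect the correspondence: a negative subgoal selected in $MT$ is ground, so the corresponding node for $Q[\bar t\,]$ selects the same subgoal and has the same subsidiary tree. Hence $\bar t$ is a counterexample if and only if $MT$ has an infinite derivation all of whose patterns have $\bar t$ as an instance.

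Instantiation does not decrease weight, which proves (a). For (b), suppose that $MT^k$ has an infinite derivation. Up to renaming there are finitely many patterns of weight at most $k$, so the patterns on this derivation are eventually all variants of one tuple. A ground instance of that tuple is a counterexample.
\end{proof}

\begin{algorithm}[\emph{Prediction with two parameters}]
\label{two}
\ \\
Input: A task $x$ and numbers $k\ge0$, $r\ge2$.\\
Output: \emph{terminating}, \emph{predicted-terminating} or \emph{predicted-non-terminating}.\\
Method:
\begin{enumerate}
\item Build $MT^k$ depth first. As soon as a derivation contains a chain of length $r$, return \emph{predicted-non-terminating}.
\item If the construction ends, return \emph{terminating} if no node of $MT$ was omitted, and \emph{predicted-terminating} otherwise.
\end{enumerate}
\end{algorithm}

\begin{proposition}
\label{halts}
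Algorithm~\ref{two} halts. It returns \emph{predicted-non-terminating} if and only if $\rho_k(x)\ge r$.
\end{proposition}

\begin{proof}
If $MT^k$ is finite, the algorithm examines all its derivations unless it first finds a chain of length $r$. If $MT^k$ is infinite, depth-first search follows an infinite derivation. By Theorem~\ref{complete}, $\rho_k(x)=\infty$ and a chain of length $r$ is found.
\end{proof}

On concrete tasks this is TPoLP. The parameters are set as follows.

\begin{algorithm}[\emph{Training on a benchmark}]
\label{train}
\ \\
Input: A benchmark $B^{-i}$ with one label erased.\\
Output: A verdict for $x_i$.\\
Method:
\begin{enumerate}
\item Let $k$ be the largest weight of a counterexample in the visible labels, or $0$ if there is none.
\item For each task $y$ labelled terminating, build $MT^k$ and compute $\rho_k(y)$. Let $r$ be the least number that is at least $2$ and exceeds all these values.
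\item Run Algorithm~\ref{two} on $x_i$, $k$ and $r$.
\end{enumerate}
\end{algorithm}

Step 2 ends by Lemma~\ref{trunc}(b). The counterexamples need not be minimal, and only their weights are used.

\begin{example}
In the tree $MT^k$ of Example~\ref{three}, each of $C_{p_1}$ and $C_{q_1}$ is applied at most $k$ times on a derivation, and $\rho_k=k$ for $k\ge1$. Algorithm~\ref{two} gives the correct verdict whenever $r>k$.
\end{example}

\begin{theorem}
\label{upper}
Algorithm~\ref{train} makes at most $u+2$ mistakes on every benchmark with at most $u$ bare tasks. It makes at most one mistake on every benchmark of concrete tasks.
\end{theorem}

\begin{proof}
Suppose that a non-terminating task $x_i$ is mispredicted. By Lemma~\ref{trunc}(a), Theorem~\ref{complete} and Proposition~\ref{halts}, all its counterexamples have weight greater than $k$. So it is not concrete. Either it is bare, or the counterexample in its label is strictly heavier than those in all other labels. At most $u+1$ tasks are of these kinds.

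Erasing the label of a terminating task removes no counterexample. Hence step 1 computes the same $k$ for all terminating tasks $x_i$. Such a task is mispredicted only if $\rho_k(x_i)\ge r$, and then $\rho_k(x_i)>\rho_k(x_j)$ for all other terminating tasks $x_j$. This holds for at most one $i$.
\end{proof}

\begin{corollary}
\label{iid}
Let labelled tasks be drawn independently from any distribution in which non-terminating tasks carry counterexamples. After training on $n$ of them, Algorithm~\ref{train} mispredicts the next with probability at most $2/(n+1)$. If each counterexample is retained only with probability $q>0$, independently, the bound is $(1+1/q)/(n+1)$.
\end{corollary}

\begin{proof}
The algorithm ignores the order of its input. By symmetry, the probability of error is the expected number of mistakes on the benchmark of all $n+1$ draws, divided by $n+1$. Fix the draws, and sort the non-terminating tasks by decreasing weight of their counterexamples. The $j$-th can be mispredicted only if the $j-1$ before it have all lost their counterexamples. These tasks thus contribute at most $\sum_{j\ge1}(1-q)^{j-1}=1/q$ expected mistakes. The terminating tasks contribute at most one. The first claim is the case $q=1$.
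\end{proof}

\section{A Lower Bound on the Number of Mistakes}
\label{low}

We now construct benchmarks whose tasks react to a given predictor $\A$.

\begin{definition}
A \emph{script} is an algorithm which receives $n$ tasks $x_i=(P_*,Q_{e_i})$ and runs in infinitely many rounds. Each round is a finite computation ending with a set of \emph{frozen} tasks. Every task not in this set \emph{receives a tick} in that round.
\end{definition}

\begin{lemma}
\label{script}
For every script there are distinct $e_1,\dots,e_n$ such that, when the script is run on the tasks $x_i=(P_*,Q_{e_i})$, each $x_i$ receives exactly $J(e_i)$ ticks.
\end{lemma}

\begin{proof}
Let $h(c,i)$ be the number of a machine which runs machine $c$, reads its output as a sequence of subsets of $\{1,\dots,n\}$, and ticks once for each subset not containing $i$. We can take $h$ computable and injective. By Kleene's recursion theorem \cite{Rogers}, some machine $c$ outputs the frozen sets of the script on the tasks $(P_*,Q_{h(c,i)})$. Put $e_i=h(c,i)$.
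\end{proof}

We always run a script on these tasks. Suppose that it eventually keeps one frozen set forever. By Theorem~\ref{clause}, the tasks outside this set are terminating. A task inside it is non-terminating with smallest counterexample $f^J(0)$, where $J$ is the number of ticks it has received.

A \emph{situation} $W$ is the labelling that would be correct if the current frozen set were kept forever. The frozen tasks carry their counterexamples $f^J(0)$, except for any that the script declares bare. A task which stays frozen keeps its counterexample.

To \emph{test} $W$ against a rational threshold $\beta$, the script keeps the frozen set, and in the $s$-th round of the test computes the rational numbers
\[
\delta_s(W,x_i)=\Pr[\A(W^{-i})\text{ does not return, within $s$ steps, the verdict that $W$ gives to }x_i].
\]
The test ends as soon as $\sum_i\delta_s(W,x_i)<\beta$. We then write $\delta(W,x_i)$ for the last values computed. Our scripts perform finitely many tests, one immediately after another. If all of them end, the script continues with nothing frozen.

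\begin{lemma}
\label{test}
(a) If a test of $W$ never ends, then $W$ is a benchmark and $\err(\A,W)\ge\beta$.\\
(b) Suppose that tests of $W$ and $W'$ have ended, that $W^{-i}=W'^{-i}$, and that $W$ and $W'$ give opposite verdicts to $x_i$. Then $\delta(W,x_i)+\delta(W',x_i)\ge1$.
\end{lemma}

\begin{proof}
(a) The frozen set is kept forever, so the labels are correct, and $\err(\A,W)=\lim_s\sum_i\delta_s(W,x_i)$. (b) The numbers $1-\delta(W,x_i)$ and $1-\delta(W',x_i)$ are probabilities of disjoint events for $\A$ on the same input.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}
\label{lower}
Let $u\ge0$, $M\ge1$ and $n\ge3M+u$. For every predictor $\A$ there is a benchmark $B$ of $n$ distinct tasks with the program $P_*$ such that at most $u$ tasks are bare, all other non-terminating tasks carry their smallest counterexamples, and
\[
\err(\A,B)\ \ge\ u+2-\frac{(u+2)^2}{M}.
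\]
In particular, a deterministic predictor makes at least $u+2$ mistakes on some such benchmark whenever $n\ge3(u+2)^2+u+3$.
\end{theorem}

\begin{proof}
Let $\beta=u+2-(u+2)^2/M$. Divide the tasks into a sequence $y_1,\dots,y_M$, a set $S$ of size $M$, and a set $Z$ of size $z=n-2M\ge M+u$. For $0\le t\le M$ and $U\subseteq Z$, let $W(t,U)$ be the situation in which the frozen tasks are $y_1,\dots,y_t$ and those of $U$, the latter being bare. Let $W_a(t,U)$ be the situation in which, in addition, $a\in S$ is frozen and carries its counterexample. The script does the following, always with threshold $\beta$.
\begin{enumerate}
\item For $t=0,1,\dots,M$ in \emph{increasing} order, test $W(t,U)$ for all $U\subseteq Z$ of size $u$.
\item Choose $a\in S$ minimizing the sum of $\delta(W(t,U),a)$ over all these tests.
\item For $t=M,M-1,\dots,0$ in \emph{decreasing} order, test $W_a(t,U)$ for all $U\subseteq Z$ of size $u$ or $u-1$.
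\end{enumerate}
The task $y_j$ is frozen without interruption from the first test with $t=j$ in step 1 to the last test with $t=j$ in step 3. So it carries the same counterexample in all situations in which it is frozen. The task $a$ is frozen throughout step 3, and also keeps its counterexample. The tasks in $Z$ are frozen and released repeatedly, but their labels never show a counterexample. Thus two tested situations agree on the label of a task whenever they agree on whether it is frozen.

By Lemma~\ref{test}(a) it suffices to show that some test never ends. Suppose that all end. In each of them the sum of the values $\delta$ is less than $\beta\le u+2$. Let $\mathbb E$ denote the average over $0\le t\le M$ and over the sets $U\subseteq Z$ of size $u$. We estimate three disjoint parts of the sum in $W_a(t,U)$.

\emph{The task $a$.} By the choice of $a$ among $M$ candidates, $\mathbb E\,\delta(W(t,U),a)\le(u+2)/M$. The situations $W(t,U)$ and $W_a(t,U)$ differ only in the label of $a$. By Lemma~\ref{test}(b),
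\begin{equation}
\label{e1}
\mathbb E\,\delta(W_a(t,U),a)\ \ge\ 1-\frac{u+2}{M}.
\end{equation}

\emph{The tasks $y_j$.} For $1\le t\le M$, the situations $W_a(t,U)$ and $W_a(t-1,U)$ differ only in the label of $y_t$. Hence $\delta(W_a(t,U),y_t)+\delta(W_a(t-1,U),y_t)\ge1$. For fixed $U$, these $M$ inequalities involve distinct terms from $M+1$ situations. Therefore
\begin{equation}
\label{e2}
\mathbb E\sum_{j=1}^M\delta(W_a(t,U),y_j)\ \ge\ \frac{M}{M+1}\ \ge\ 1-\frac1M.
\end{equation}

\emph{The bare tasks.} Let $u\ge1$. For $x\in U$, Lemma~\ref{test}(b) gives
\[
\delta(W_a(t,U),x)\ge1-\delta(W_a(t,U\setminus\{x\}),x).
\]
Fix $t$ and sum over all $U$ of size $u$ and all $x\in U$. The subtracted terms are distinct terms from the $\binom z{u-1}$ tests with sets of size $u-1$, so their total is at most $(u+2)\binom z{u-1}$. Since $\binom z{u-1}/\binom zu=u/(z-u+1)\le u/M$,
\begin{equation}
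\label{e3}
\mathbb E\sum_{x\in U}\delta(W_a(t,U),x)\ \ge\ u-\frac{u(u+2)}{M}.
\end{equation}
This also holds trivially for $u=0$.

Adding \eqref{e1}, \eqref{e2} and \eqref{e3}, the average of the whole sum is at least
\[
u+2-\frac{(u+1)(u+2)+1}{M}\ \ge\ \beta .
\]
This contradicts the fact that each sum is less than $\beta$.

For a deterministic predictor the number of mistakes is an integer, and we take $M=(u+2)^2+1$.
\end{proof}

For $u=0$, every deterministic predictor therefore makes two mistakes on some benchmark of 15 queries to $P_*$. The same method gives two simpler bounds, which we include for comparison.

\begin{theorem}
\label{simple}
For every predictor $\A$ and every $n\ge1$, there are benchmarks $B_1$ and $B_2$, each of $n$ distinct tasks with the program $P_*$, such that:
\begin{enumerate}
\item[(a)] the labels of $B_1$ give verdicts only, and $\err(\A,B_1)\ge n/2$;
\item[(b)] the tasks of $B_2$ are concrete, and $\err(\A,B_2)\ge1-1/n$.
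\end{enumerate}
\end{theorem}

\begin{proof}
(a) Test all $2^n$ frozen sets against $n/2$, declaring all frozen tasks bare. There are $n2^{n-1}$ pairs of situations which differ in one label. If all tests ended, Lemma~\ref{test}(b) would give a total of at least $n2^{n-1}$, whereas the total is less than $2^n\cdot n/2$.

(b) Present to $\A$ the concrete tasks $(P_*,Q_{e_i}[0])$. By Theorem~\ref{clause}, the $i$-th is terminating exactly when $J(e_i)\ge1$. Use the threshold $1-1/n$. Start with all tasks frozen, and test the labelling in which none terminates. If this test ends, some task has $\delta<1/n$. Release that task alone, and test the labelling in which only it terminates. By Lemma~\ref{test}(b), this test cannot end. The labelling in the endless test is correct.
\end{proof}

A coin attains the bound in (a). Note that every benchmark is fitted perfectly by Algorithm~\ref{two} for some $k$ and $r$: take $k$ large enough for all non-terminating tasks, and then $r$ large enough for all terminating ones. Part (a) shows that such a fit, by itself, guarantees nothing.

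The absence of a time limit is also necessary. Suppose that a deterministic predictor has a computable time bound on correctly labelled inputs. Cutting it off at that bound, with a default verdict, makes it halt on all inputs. In its first round a script can then evaluate it on all $2^n$ labellings of the concrete tasks in (b). By the count in (a), one labelling produces at least $n/2$ mistakes. The script makes this labelling correct by freezing its non-terminating tasks forever.

\section{Predicting Counterexamples}
\label{diag}

A programmer who is told that a query may not terminate will want to see an input on which it fails. Call a predictor \emph{diagnosing} if it answers either ``terminating'' or an input. The first answer is right if the task is terminating, and the second if the input is a counterexample. Mistakes are counted as before.

For predicting verdicts, any counterexamples in the labels were good enough. For diagnosis, their choice is decisive. Fix an effective numbering $0,1,2,\dots$ of the inputs of each task in order of non-decreasing weight. The \emph{first} counterexample is the one with the least number.

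\begin{theorem}
\label{first}
Some diagnosing predictor makes at most two mistakes on every benchmark in which each non-terminating task carries its first counterexample. No diagnosing predictor has a smaller bound on all such benchmarks.
\end{theorem}

\begin{proof}
Let $w(y)$ be the number of the first counterexample of a task $y$, or $\infty$ if $y$ is terminating. Let $y[j]$ be the concrete task obtained from its $j$-th input, if that input exists. Put
\[
\sigma_k(y)=\max\{\rho_0(y[j]) : j\le k,\ j<w(y)\},
\]
with $\max\emptyset=0$. All tasks $y[j]$ in this expression are terminating, so $\sigma_k(y)$ is finite and computable from $y$, its label and $k$.

Given $B^{-i}$, let $k$ be the largest finite value of $w$ among the labelled tasks, or $0$ if there is none. Let $r\ge2$ be least with $r>\sigma_k(y)$ for all labelled tasks $y$. Return the first input $j\le k$ with $\rho_0(x_i[j])\ge r$, or ``terminating'' if there is none. These conditions are decidable by Proposition~\ref{halts}.

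Let $K$ be the value of $k$ computed from the whole of $B$. For all but at most one $i$, we have $k=K$. For such an $i$, the answer is right provided that $\sigma_K(x_i)<r$. Indeed, the inputs before $w(x_i)$ are then passed over, and if $w(x_i)$ is finite, it is at most $K$ and is returned. The proviso fails only if $\sigma_K(x_i)$ strictly exceeds $\sigma_K(x_j)$ for all $j\ne i$, which holds for at most one $i$.

A diagnosis implies a verdict, so optimality follows from Theorem~\ref{lower} with $u=0$.
\end{proof}

\begin{theorem}
\label{arbitrary}
There is a definite program $P_2$ with the following property. For every diagnosing predictor $\A$, every $n\ge1$ and every rational $\varepsilon>0$, there is a benchmark of $n$ distinct non-terminating tasks with the program $P_2$, each carrying a counterexample, on which $\A$ makes at least $n-\varepsilon$ mistakes. If $\A$ is deterministic, it can be made wrong on all $n$ tasks.
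\end{theorem}

\begin{proof}
Let $P_2$ be the usual translation of a universal counter machine, with one predicate for each state, one binary clause for each transition, and no clause for the halting state. Its ground terms are the numerals $s^j(0)$, which we identify with numbers. Let $x(e)$ be the task which starts this machine with the input mode in the first counter, $e$ in the second, and zero in the others. Then $j$ is a counterexample for $x(e)$ exactly when machine $e$ does not halt on $j$.

Put $H=\lceil2n/\varepsilon\rceil$. We describe a process which maintains sets $C_1,\dots,C_n$, initially all equal to $\{0,\dots,2^H-1\}$, and only deletes elements from them. By the recursion theorem, as in Lemma~\ref{script}, it may use distinct numbers $e_1,\dots,e_n$ such that machine $e_i$ halts on $j$ exactly when $j$ is at some time outside $C_i$.

For $c\in C_1\times\dots\times C_n$, let $W_c$ label each $x(e_i)$ as non-terminating with counterexample $c_i$. Let $G_s$ be the average, over all such $c$, of
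\[
\sum_{i=1}^n\Pr[\A(W_c^{-i})\text{ returns an element of $C_i$ within $s$ steps}].
\]
Define $F_s$ in the same way for answers, given within $s$ steps, which are not elements of $C_i$. For fixed sets, both numbers are computable and non-decreasing in $s$, and $0\le F_s\le n$.

The process runs for at most $H$ stages, starting with $s=0$. In each stage it increases $s$ until $G_s>\varepsilon$. It then replaces every $C_i$ by a subset of half its size, choosing these subsets so as to maximize the new value of $F_s$.

We claim that this replacement increases $F_s$ by more than $\varepsilon/2$. Choose the halves independently and uniformly, and then $c$ uniformly from their product. The coordinates $c_j$ with $j\ne i$ are independent and uniform in the old sets $C_j$. They are also independent of the half chosen from $C_i$, and they determine $W_c^{-i}$. So an answer in the old $C_i$ is deleted with probability $1/2$, and an answer outside it stays outside. The expected new value is thus $F_s+G_s/2$, which proves the claim.

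If all $H$ stages ended, we would have $F_s>H\varepsilon/2\ge n$. Hence some stage never ends. The current sets are then exactly the sets of counterexamples, every $W_c$ is a benchmark, and $G_s\le\varepsilon$ for all $s$. For some $c$, the expected number of right answers on $W_c$ is therefore at most $\varepsilon$. For a deterministic predictor, take $\varepsilon=1/2$.
\end{proof}

\section{Related Work}
\label{rel}

Termination prediction, moded trees and LP-check are due to Shen, De Schreye and Voets \cite{SDV}, building on the dynamic characterization of termination in \cite{Shen03} and the theory of loop checks in \cite{BAK}. Algorithm~\ref{two} replaces their term-size decrease test by a bound on the input pattern. Our upper bounds use only the completeness of LP-check, so a depth bound would serve as well. We kept LP-check so that the algorithm extends theirs. Termination has also been predicted by trained neural networks \cite{AD} and by language models \cite{Sultan}, and these methods are evaluated empirically.

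The closest theoretical result we know is due to Lathrop \cite{Lathrop}, who showed that the halting problem is learnable from examples under every distribution. Calude and Dumitrescu \cite{CD} likewise derive a cutoff from sampled running times. Both concern a single computation, which corresponds to a concrete query, and we regard the first row of Table~\ref{tab} as a restatement of their idea. A moded query asks for termination on all inputs, one level higher in the arithmetical hierarchy. We know of no earlier distribution-free guarantee for that problem, and of no earlier analysis of the value of counterexamples for it.

Several of our tools come from learning theory. Hiding one label at a time, and counting pairs of labellings that differ at one point, are the methods of Haussler, Littlestone and Warmuth \cite{HLW}. Theorem~\ref{upper} is a sample compression argument in the sense of \cite{LW}. Counterexamples are a form of what Vapnik and Vashist call privileged information \cite{VV}. Theorem~\ref{simple}(a) is the familiar no-free-lunch count, whose effective versions appear in computable PAC learning \cite{Agarwal,Sterkenburg,DelleRose}. The learners in those works must halt on all samples. Our predictors may rely on the truth of the labels, and the end of Section~\ref{low} shows that this is essential. The new step in Theorem~\ref{lower} is the order of the tests, which keeps the visible counterexamples unchanged while all three kinds of mistake accumulate.

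Devienne, Leb\`egue and Routier \cite{DLR} proved that halting is undecidable for one binary Horn clause and a concrete query. Theorem~\ref{clause} uses their encoding, and adds an input argument that loses one function symbol at each tick. Related $\Pi^0_2$-completeness results are known for generalized Collatz functions \cite{KS} and for Fractran \cite{EGH}.

\section{Conclusion and Future Work}
\label{con}

For non-floundering moded queries, the accuracy that a benchmark can guarantee depends on what it records about its non-terminating programs. With verdicts alone, no predictor is better than a coin in the worst case. With one counterexample for each, a two-parameter version of TPoLP makes at most two mistakes, and each missing counterexample adds one. These bounds are optimal even for a single clause. With first counterexamples, two mistakes also suffice for predicting a failing input.

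The guarantees concern a benchmark as a whole, or a random program from the same source. They say nothing about one designated program. They also put no bound on the cost of training, and we have made no experiments. Floundering queries and non-logical operators are outside our setting.

Two questions remain. First, Theorem~\ref{lower} is a bound for cross-validation. We have not shown that the constant $2$ in Corollary~\ref{iid} is optimal for independent sampling. Second, it would be interesting to know which evidence plays the role of counterexamples for properties with a further quantifier, such as finiteness of the set of calls under tabling for all inputs, and whether the optimal number of mistakes then becomes three.

\end{document}
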